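# Balanced Partition of Minimum Spanning Trees: Beating Factor $k$ Takes $\Omega(n\log n)$ Algebraic Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a job is shared among $k$ machines, the time spent on dividing it matters as well as the balance obtained. For fixed $k$, Andersson, Gudmundsson, Levcopoulos and Narasimhan partition $n$ points in the plane into $k$ sets in $O(n\log n)$ time, so that the heaviest minimum spanning tree is within a factor $4/3+\varepsilon$ ($k=2$) or $2+\varepsilon$ ($k\ge3$) of the optimum. We prove that this running time is optimal for deterministic and Las Vegas algorithms in the algebraic computation tree model. Every constant factor below $k$ requires $\Omega(n\log n)$ time, even if the points are sorted by $x$-coordinate. The threshold is sharp, since a factor $k+\varepsilon$ can be obtained in $O(n)$ time. For the same class of algorithms, we show that approximating only the *weight* of a planar minimum spanning tree within a factor $\rho$, where $1\le\rho\le\sqrt n$, has complexity $\Theta(n\log(2n/\rho^2))$.

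## 1 Introduction

Suppose that $k$ robots are to cut pieces from one sheet of metal. The job ends when the last robot stops, so the work should be divided evenly. Motivated by this application, Andersson, Gudmundsson, Levcopoulos and Narasimhan [1] introduced the *Balanced Partition Minimum Spanning Tree problem* ($k$-BPMST). Write $M(X)$ for a Euclidean minimum spanning tree (MST) of $X$ and $|M(X)|$ for its weight. Let $\mathrm{opt}_k(\mathcal S)$ be the least value of $\max_i|M(\mathcal S_i)|$ over all partitions of $\mathcal S$ into $k$ sets. We study the approximate form of the problem.

*Problem 1.* Given a set $\mathcal S$ of $n\ge k$ points in the plane, find a partition $\mathcal S_1,\dots,\mathcal S_k$ with
$$\max_{1\le i\le k}|M(\mathcal S_i)|\le\rho\cdot\mathrm{opt}_k(\mathcal S).$$

Deleting the $k-1$ heaviest edges of $M(\mathcal S)$ gives $\rho=k$. For fixed $k$ and $\varepsilon$, the algorithm of [1] gives $\rho=4/3+\varepsilon$ when $k=2$ and $\rho=2+\varepsilon$ when $k\ge3$, in $O(n\log n)$ time. Later work has concentrated on the factor. Karakawa, Morsy and Nagamochi [11] improved the Euclidean splitting bound for trees that may overlap. In general metrics it is NP-hard to beat $3/2$ for tree covers when $k$ is part of the input [14], and to beat $1688/1687$ for partitions when $k\ge2$ is fixed [12].

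Here we ask whether the running time can be improved. The closest earlier result is due to Das, Kapoor and Smid [4]. They showed that *constructing* a $\rho$-approximate Euclidean MST or tour takes $\Theta(n\log(n/\rho))$ steps in the algebraic computation tree model, for $\rho<n$ larger than a constant. See [10] for a recent related bound. These bounds use the fact that the output is a tree, which reveals much about the order of the points. An answer to Problem 1 has only $O(n)$ bits when $k$ is fixed, and an algorithm need not build any tree to find it. The same obstacle arises if only an estimate of $|M(\mathcal S)|$ is wanted. We know of no earlier superlinear lower bound for either approximation problem in this model.

Section 2 proves that Problem 1 requires $\Omega(n\log n)$ time for every constant $\rho$ and all $k$ with $\rho<k\le n/2$. The bound holds for deterministic and Las Vegas algebraic computation trees, and uses no complexity assumption. Section 3 gives a linear-time algorithm with factor $k+\varepsilon$ for fixed $k$ and $\varepsilon$. Section 4 determines the trade-off between time and accuracy for estimating $|M(\mathcal S)|$ in the same model.

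## 2 An $\Omega(n\log n)$ lower bound

We first fix the model [2]. For each $n$, an algorithm is an *algebraic computation tree*. A computation node applies one of $+,-,\times,/,\sqrt{\ }$ to input coordinates, real constants or earlier results. A test node branches three ways on the sign of such a value. For Problem 1, each leaf is labelled with a partition of the indices $1,\dots,n$. The running time on an input is the depth of the leaf reached. This covers real-RAM algorithms that do not use the floor function, including that of [1].

A *Las Vegas* algorithm is a probability distribution over trees, each of which is always correct. In each lower bound we fix a finite family of inputs and consider the *median time* $T$ of a correct tree. This is the least $T$ such that at least half of the family is handled within $T$ steps. The average time over the family is at least $T/2$. By averaging, a lower bound on $T$ for all correct trees therefore also bounds the worst-case expected time of Las Vegas algorithms.

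Two standard facts will be used. First, a planar Euclidean MST has maximum degree at most 6. Second, doubling and shortcutting $M(\mathcal S)$ gives a tour of length at most $2|M(\mathcal S)|$ through any $X\subseteq\mathcal S$. Hence $|M(X)|\le2|M(\mathcal S)|$, and if $X$ consists of two or more points at pairwise distance at least $h$, then
$$\#X\cdot h\le2|M(\mathcal S)|.\tag{1}$$

For $y\in\mathbb R^n$ define
$$\mathcal S(y)=\{p_1,\dots,p_n\},\qquad p_i=(i/n,\,y_i).$$
These points are distinct and sorted by $x$-coordinate. Given an integer $m\ge1$, let $G=\{1/m,2/m,\dots,1\}$. The $m^n$ sets $\mathcal S(y)$ with $y\in G^n$ are called *grid inputs*. A set $X$ lying on $m$ horizontal lines in the unit square satisfies
$$|M(X)|\le m+\sqrt2\,(m-1)\le3m,\tag{2}$$
so all grid inputs have light spanning trees.

The usual lower bounds count connected components [2] or use higher Betti numbers [8]. Counting components does not apply directly here. One can travel between any two grid inputs by moving one point at a time, and the weight never exceeds $3m+2$, so an approximation algorithm need not separate them. We use volume instead. We show that a shallow leaf reached by many grid inputs is also reached by an input with a very heavy MST.

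Volume estimates were used for linear decision trees in [3]. The contrast between points on a line and evenly spread points also underlies a lower bound for range-counting queries in [6].

### 2.1 Leaves reached only by light inputs

We use the following form of the Milnor–Thom bound, due to Ben-Or [2]. A subset of $\mathbb R^v$ defined by any number of polynomial equations and by $u$ strict or weak polynomial inequalities, all of degree at most 2, has at most $2\cdot3^{v+u-1}$ connected components. The next lemma is its standard consequence.

**Lemma 1.** *Let $\ell$ be a leaf of depth at most $T$, and fix any subset of the coordinates of $y$. Consider the values in $[0,1]$ of the remaining coordinates for which $\mathcal S(y)$ reaches $\ell$. They form a set with at most $27^n9^T$ connected components.*

*Proof.* The free coordinates give at most $n$ variables and $2n$ inequalities. Describe each node on the path to $\ell$ as follows.

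- An addition, subtraction or multiplication gives one new variable and one equation.
- A division $c=a/b$ gives two new variables $c,z$, with $bz=1$ and $c=az$.
- A root $c=\sqrt a$ gives one new variable, with $c^2=a$ and $c\ge0$.
- A test gives one equation or one inequality.

All degrees are at most 2, and $v+u\le3n+2T$. The set in the lemma is a projection of the solution set, and projecting cannot increase the number of components. □

Next we bound the number of grid points in a set by the volumes of its projections. This is a variant of Davenport's lattice point principle [5] and of the covering bounds by Vitushkin variations presented in [15]. We include a proof. For $I\subseteq J$, let $\pi_I$ be the projection from $\mathbb R^J$ to $\mathbb R^I$. An *axis flat* is obtained by fixing any subset of the coordinates. The one-point space $\mathbb R^\emptyset$ has volume 1.

**Lemma 2.** *Suppose that $V\subseteq[0,1]^J$ meets every axis flat in at most $\beta$ connected components. For each $I\subseteq J$, let $A_I\subseteq[0,1]^I$ be a Borel set containing $\pi_I(V)$. Then*
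$$\#(V\cap G^J)\le\beta\sum_{I\subseteq J}(2m)^{\#I}\,\mathrm{vol}(A_I).$$

*Proof.* Choose $s\in(0,1/m)^J$. The hyperplanes $y_i=s_i+z/m$, for $i\in J$ and $z\in\mathbb Z$, cut $\mathbb R^J$ into closed cubes. Different points of $G^J$ lie in the interiors of different cubes. It is therefore enough to count the cubes that meet $V$.

For each such cube, choose a face $\Phi$ of least dimension that meets $V$. This may be the cube itself. Let $F$ be the axis flat spanned by $\Phi$, and let $C$ be a component of $V\cap F$ that meets $\Phi$. By minimality, $V$ avoids the relative boundary of $\Phi$. Since $C$ is connected, it lies in the relative interior of $\Phi$. Thus the pair $(F,C)$ determines $\Phi$.

Let $I$ be the set of coordinates fixed by $F$. Then $\Phi$ is a face of exactly $2^{\#I}$ cubes. Moreover, the fixed values form a point of $A_I$ that belongs to the lattice $\Lambda_I=\pi_I(s)+\frac1m\mathbb Z^I$. Hence
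$$\#(V\cap G^J)\le\beta\sum_{I\subseteq J}2^{\#I}\,\#(A_I\cap\Lambda_I).$$
If $s$ is uniformly random, the expectation of $\#(A_I\cap\Lambda_I)$ is $m^{\#I}\mathrm{vol}(A_I)$. The lemma follows. □

A light spanning tree forces all high-dimensional projections to be small. This gives our main tool.

**Lemma 3.** *Let $\ell$ be a leaf of depth at most $T$, let $J\subseteq\{1,\dots,n\}$, and fix the coordinates $y_i$ with $i\notin J$. Let $V\subseteq[0,1]^J$ be the set of values of the other coordinates for which $\mathcal S(y)$ reaches $\ell$. If $|M(\mathcal S(y))|\le L$ throughout $V$, where $L\ge1$, then*
$$\#(V\cap G^J)\le135^n\,9^T\,m^{L\sqrt{8mn}}.$$

*Proof.* Put $h=1/\sqrt{2mn}$ and $K=2L/h=L\sqrt{8mn}\ge1$. Fix $I\subseteq J$ and a vector in $[0,1]^I$. Call an index $i\in I$ *crowded* if $\|p_i-p_{i'}\|\le h$ for some $i'\in I$ with $i'<i$. Let $A_I$ be the Borel set of vectors for which at most $K$ indices are not crowded. The points whose indices are not crowded are pairwise more than $h$ apart. By (1), therefore, $\pi_I(V)\subseteq A_I$.

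To bound the volume of $A_I$, draw the coordinates independently and uniformly from $[0,1]$, in increasing order of index. At most $hn$ earlier points have an $x$-coordinate within $h$ of $i/n$. Each of them makes $i$ crowded only if $y_i$ falls in a given interval of length $2h$. So, whatever the earlier coordinates are, $i$ is crowded with probability at most $2h^2n=1/m$.

It follows that any $u$ specified indices are all crowded with probability at most $m^{-u}$. A vector in $A_I$ has at least $\#I-K$ crowded indices, and there are at most $2^{\#I}$ choices for this set of indices. Hence
$$\mathrm{vol}(A_I)\le2^{\#I}m^{K-\#I}.$$
Lemmas 1 and 2 now give
$$\#(V\cap G^J)\le27^n9^Tm^K\sum_{I\subseteq J}4^{\#I}\le27^n\,9^T\,m^K\,5^n.\qquad\square$$

### 2.2 The lower bound for partitions

To apply Lemma 3 we must deduce a bound on $|M(\mathcal S)|$ from the correctness of a partition. For this we use the fact that a heavy tree in a small square can be divided almost evenly. As in [1], the tree is cut into small pieces which are then regrouped.

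**Lemma 4.** *Let $\mathcal S$ be a set of at least $k\ge2$ points in the unit square, and let $\eta>0$. Then*
$$\mathrm{opt}_k(\mathcal S)\le\frac{1+\eta}{k}\,|M(\mathcal S)|+c_\eta,\qquad\text{where } c_\eta=\frac{10}{\eta}+4.$$

*Proof.* Put $t=10/\eta$ and root $M(\mathcal S)$ at a leaf, so that every vertex has at most five children. While the remaining tree weighs more than $t$, take a deepest vertex $v$ whose subtree weighs more than $t$. For some child $u$ of $v$, the subtree of $u$ and the edge $uv$ together weigh more than $t/5$. Delete $uv$ and set the subtree of $u$ aside as a piece. Including the final remainder, this gives at most $1+\eta|M(\mathcal S)|/2$ vertex-disjoint pieces, each of weight at most $t$.

Define the size of a piece as its weight plus 2. The sizes sum to at most $(1+\eta)|M(\mathcal S)|+2$. Assign the pieces one by one to $k$ groups, always choosing a group of least total size. Each group ends with total size at most
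$$\frac{(1+\eta)|M(\mathcal S)|+2}{k}+t+2.$$
All distances are less than 2, so the total size of a group bounds the weight of its MST. If a group is empty, give it a leaf of the MST of a group with at least two points. This increases no weight. □

**Theorem 1.** *For every $\rho\ge1$ there are constants $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $\rho<k\le n/2$. In the algebraic computation tree model, every deterministic or Las Vegas algorithm for Problem 1 takes (expected) time at least $c\,n\log n$ on some input $\mathcal S(y)$.*

*Proof.* Let $m=\lfloor n^{1/4}\rfloor$ and fix a correct tree. We distinguish two cases.

**The case $k\le m$.** Let $T$ be the median time on the grid inputs. Put $k_0=\lfloor\rho\rfloor+1$, so that $\rho<k_0\le k$. Choose $\eta>0$, depending only on $\rho$, such that
$$\theta=(1+\eta)\rho/k_0<1.$$
Let $j=\lfloor k/k_0\rfloor$, and note that $k/(2k_0)\le j\le k/k_0$.

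Consider a leaf $\ell$ of depth at most $T$. Its label is a partition of the indices. Let $J$ be the union of the $j$ classes with the most indices. Then $\#J\ge jn/k\ge n/(2k_0)$.

Fix the coordinates outside $J$ to arbitrary values in $G$, and define $V$ as in Lemma 3. Let $\mathcal S=\mathcal S(y)$ correspond to any point of $V$. The answer at $\ell$ is correct for $\mathcal S$, so each of the $j$ chosen classes has an MST of weight at most $\rho\cdot\mathrm{opt}_k(\mathcal S)$. By (2), all the other points together have an MST of weight at most $3m$. Joining these trees by $j$ edges and applying Lemma 4, we obtain
$$
\begin{aligned}
|M(\mathcal S)|&\le j\rho\left(\frac{1+\eta}{k}|M(\mathcal S)|+c_\eta\right)+3m+2j\\
&\le\theta\,|M(\mathcal S)|+(c_\eta+5)m.
\end{aligned}
$$
The second inequality uses $j/k\le1/k_0$ and $j\le j\rho\le k\le m$. Thus the hypothesis of Lemma 3 holds with
$$L=\frac{(c_\eta+5)m}{1-\theta}.$$

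We have $L\sqrt{8mn}=O(n^{7/8})$, with a constant that depends only on $\rho$. For $n\ge n_0$ this is at most $n/(4k_0)$. Now sum the bound of Lemma 3 over the $m^{n-\#J}$ ways of fixing the coordinates outside $J$. The number of grid inputs that reach $\ell$ is at most
$$m^{n-\#J}\cdot135^n\,9^T\,m^{n/(4k_0)}\le135^n\,9^T\,m^{n-n/(4k_0)}.$$
There are at most $3^T$ leaves of depth at most $T$, and together they receive at least $m^n/2$ grid inputs. Therefore
$$27^T\ge\frac{m^{n/(4k_0)}}{2\cdot135^n},\qquad\text{so}\qquad T\ge\frac{n\log_2n}{80\,k_0}-O(n).$$

**The case $k>m$.** Here it suffices to count outputs. Consider the $k^{n-k}$ inputs with $y_i=2\rho i$ for $i\le k$ and $y_i\in\{2\rho,4\rho,\dots,2k\rho\}$ for $i>k$. Grouping the points by their horizontal line shows that $\mathrm{opt}_k\le1$. A set that meets two of the lines has an MST of weight at least $2\rho$.

All $k$ lines are occupied, so grouping by lines is the only correct answer. Different inputs in this family therefore reach different leaves. The median time satisfies $3^T\ge k^{n-k}/2\ge m^{n/2}/2$, which gives $T=\Omega(n\log n)$. □

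For $\varepsilon<2/3$, both factors obtained in [1] are smaller than $k$. Theorem 1 shows that their running time is optimal in this model.

## 3 A $k+\varepsilon$ approximation algorithm in linear time

We now show that the bound $k$ on $\rho$ in Theorem 1 cannot be replaced by any larger number. The idea is to delete heavy edges from the MST of a constant number of representatives. These are chosen by Gonzalez's *farthest-first traversal* [9], which starts anywhere and repeatedly adds the point farthest from those already chosen.

The algorithm is called CoarseGreedy, or CG. Given $k\ge2$ and $0<\varepsilon\le1$, set
$$\gamma=\frac{\varepsilon}{4k},\qquad A=2+\frac2\gamma,\qquad q=k+\left\lceil\frac{2kA}{\gamma}\right\rceil.$$
If $n<q+k$, the instance has constant size and is solved exactly. Otherwise CG proceeds as follows.

**step 1:** Let $R$ be the first $q$ points of a farthest-first traversal. Assign each point of $\mathcal S$ to a nearest point of $R$, called its representative. Let $\delta$ be the largest distance from a point to its representative.

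**step 2:** Compute $M(R)$. Among its $k-1$ heaviest edges, delete those of length at least $A\delta$. Let $R_1,\dots,R_{k'}$ be the resulting components.

**step 3:** Let $\mathcal S_i$ consist of the points whose representative lies in $R_i$.

**step 4:** Move any $k-k'$ points of $\mathcal S\setminus R$ into singleton sets, and output the $k$ sets.

**Theorem 2.** *For fixed $k\ge2$ and $0<\varepsilon\le1$,* CG *solves Problem 1 with $\rho=k+\varepsilon$ in deterministic $O(n)$ time, without using the floor function.*

*Proof.* Step 1 takes $O(qn)$ time and dominates the running time. Let $\mathcal S_1^*,\dots,\mathcal S_k^*$ be an optimal partition, and write $\mathrm{opt}$ for its value.

We first bound $\delta$. The points of $R$ and the next point of the traversal are $q+1$ points at pairwise distance at least $\delta$. By (1), a set containing $a$ of them has an MST of weight at least $(a-1)\delta/2$. Summing over the optimal sets gives $k\cdot\mathrm{opt}\ge(q+1-k)\delta/2$, and hence
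$$A\delta\le\gamma\cdot\mathrm{opt}.\tag{3}$$

If $k'=k$, let $\lambda$ be the length of the lightest deleted edge. Otherwise let $\lambda=A\delta$. In both cases $\lambda\ge A\delta$, the retained edges have length at most $\lambda$, and the deleted edges have length at least $\lambda$. By the cycle property of $M(R)$, different sets $R_i$ are at distance at least $\lambda$. Different sets $\mathcal S_i$ in step 3 are thus at distance at least $\lambda-2\delta$.

Let $c_X(t)$ be the number of components of the graph on $X$ that joins all pairs at distance at most $t$. Kruskal's algorithm gives the well-known identity $|M(X)|=\int_0^\infty(c_X(t)-1)\,dt$. Put
$$f(t)=\sum_{i=1}^{k'}\bigl(c_{\mathcal S_i}(t)-1\bigr).$$
This function is nonincreasing and vanishes for $t\ge\lambda$. For $t<\lambda-2\delta$, no edge of the graph joins different sets $\mathcal S_i$, so
$$f(t)=c_{\mathcal S}(t)-k'\le\sum_{i=1}^k\bigl(c_{\mathcal S_i^*}(t)-1\bigr)+(k-k').$$
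We have $\lambda/(\lambda-2\delta)\le A/(A-2)=1+\gamma$ and $(k-k')\lambda\le kA\delta$. Together with (3), this gives
$$\sum_{i=1}^{k'}|M(\mathcal S_i)|\le\frac{\lambda}{\lambda-2\delta}\int_0^{\lambda-2\delta}f(t)\,dt\le(1+\gamma)(k\cdot\mathrm{opt}+kA\delta)\le(1+\gamma)^2k\cdot\mathrm{opt}.$$

When step 4 removes a point from a set, its at most six MST edges can be reattached to its representative, at an extra cost of at most $6\delta$. The total increase is at most $6k\delta\le kA\delta\le\gamma k\cdot\mathrm{opt}$. Every output set therefore has an MST of weight at most $(1+4\gamma)k\cdot\mathrm{opt}=(k+\varepsilon)\,\mathrm{opt}$. □

## 4 Approximating the weight

Lemma 3 also applies to a more basic problem, in which a leaf outputs one computed number.

*Problem 2.* Given a set $\mathcal S$ of $n\ge2$ points in the plane, compute a number $W$ with $|M(\mathcal S)|\le W\le\rho\,|M(\mathcal S)|$.

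On a line this can be solved exactly in $O(n)$ time, although the lower bound of [4] for constructing a tree already holds there. In the plane we obtain the following trade-off.

**Theorem 3.** *Let $1\le\rho\le\sqrt n$, where $\rho$ may depend on $n$. In the algebraic computation tree model, the deterministic and Las Vegas complexities of Problem 2 are both $\Theta(n\log(2n/\rho^2))$, with absolute constants.*

*Proof.* **Lower bound.** Every computation must use every $y$-coordinate. Otherwise one point could be moved arbitrarily far without changing $W$. This gives a bound of $\Omega(n)$, which suffices if $n<288\rho^2$.

Otherwise let $m=\lfloor(n/(288\rho^2))^{1/3}\rfloor$ and $L=3\rho m$. Then $L\sqrt{8mn}=\sqrt{72\rho^2m^3n}\le n/2$. Let $T$ be the median time of a correct tree on the grid inputs. Extend each leaf by two nodes that compare $W$ with $L$.

By (2), every grid input ends in a leaf where $W\le L$. Every input reaching such a leaf has $|M(\mathcal S)|\le L$. Apply Lemma 3 with $J=\{1,\dots,n\}$ to these leaves, up to depth $T+2$. This gives
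$$m^n/2\le27^{T+2}\,135^n\,m^{n/2}.$$
Hence $T\ge\frac n{30}\log_2(n/\rho^2)-O(n)$. Combined with the $\Omega(n)$ bound, this proves the lower bound.

**Upper bound.** There is an absolute constant $C\ge1$ such that any $t$ points in a square of side $a$ have a spanning tree of weight at most $Ca\sqrt t$ [7]. Put $q=\lceil144C^2n/\rho^2\rceil$. If $q^2>n$, compute the MST exactly [13], in $O(n\log n)=O(n\log q)$ time.

Otherwise take a smallest axis-parallel square containing $\mathcal S$, and let $D\le|M(\mathcal S)|$ be its side. Divide it into $q\times q$ equal cells and locate the points by binary search. Let $R$ contain one point from each nonempty cell, and compute
$$B=D+|M(R)|\le3|M(\mathcal S)|.$$
All of this takes $O(n\log q)$ time.

Divide the cells into four classes by the parities of their row and column. Points of $R$ in the same class are at least $D/q$ apart, so (1) gives $\#R\le8qB/D$. Adding an MST of each cell to $M(R)$ connects $\mathcal S$. By the Cauchy–Schwarz inequality,
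$$|M(\mathcal S)|\le|M(R)|+C\,\frac Dq\sqrt{n\cdot\#R}\le B+C\sqrt{8nBD/q}\le4CB\sqrt{n/q}.$$
Output the last expression. It is at most $12C\sqrt{n/q}\,|M(\mathcal S)|\le\rho\,|M(\mathcal S)|$. □

In particular, an estimate within a factor $n^{0.49}$ is asymptotically as expensive as the exact tree. The same $\Omega(n\log n)$ bound holds for estimating the length of a shortest tour or Steiner tree within that factor, since both lengths are within a factor 2 of $|M(\mathcal S)|$.

The requirement that the algorithm never errs cannot be dropped from Theorem 3.

**Proposition 1.** *For some $\rho=O(\log^2n)$, there is a randomized algorithm that runs in expected $O(n)$ time and solves Problem 2 with probability at least $9/10$.*

*Proof.* Let $g=\lceil\log_2n\rceil$, and put each point in a sample $R$ independently with probability $1/g$. With $D$ as above and $|M(\emptyset)|=0$, output
$$W=60\,g\ln n\,\bigl(D+|M(R)|\bigr).$$
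The expected time is $O(n)$, and $W\le180\,g\ln n\,|M(\mathcal S)|$ always holds.

For the other inequality, consider a farthest-first traversal of $\mathcal S$. Let $\delta_i$ be the distance from its $i$th point to the earlier ones. Since $|M(\mathcal S)|\le\sum_{i=2}^n\delta_i$, some $i$ satisfies $i\delta_i\ge|M(\mathcal S)|/\ln n$. If $i\le40g$, then $\delta_i\le\sqrt2D$ gives $|M(\mathcal S)|\le W$.

If $i>40g$, Chebyshev's inequality shows that, with probability at least $9/10$, the sample contains at least $i/(2g)$ of the first $i$ points. These are pairwise at least $\delta_i$ apart. Then (1) gives $|M(R)|\ge i\delta_i/(4g)$, and again $|M(\mathcal S)|\le W$. □

## 5 Conclusion

For fixed $k$, the cost of approximating $k$-BPMST by deterministic or Las Vegas algebraic computation trees changes at the factor $k$. Every larger constant factor can be reached in $O(n)$ time, and every smaller one requires $\Omega(n\log n)$ time. With the algorithm of [1], the complexity is $\Theta(n\log n)$ for $4/3<\rho<2$ when $k=2$, and for $2<\rho<k$ when $k\ge3$. The same volume argument gives a tight trade-off for estimating the weight of a planar MST.

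We have not settled the single value $\rho=k$. Our lower bounds do not cover the floor function, and we leave open whether Theorem 1 extends to algorithms that may err with small probability.
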